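# On Covering Real-valued Hypotheses: No Constant Loss of Scale Gives the Sauer–Shelah Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the Sauer–Shelah Lemma extends to real-valued functions. Rudelson and Vershynin asked whether the logarithm of the sup-norm covering number of a class on $m$ points is $O(d\log(m/d))$ at a fixed radius, where $d$ is the fat-shattering dimension at a constant fraction of that radius. We show that it is not, however small the fraction. For every $\gamma\le 1/2$ there is a $\delta>0$ with the following property. Whenever $s=\min\{d,\log(m/d)\}$ is large enough in terms of $\gamma$, some class of $[0,1]$-valued functions on $m$ points has dimension at most $d$ at scale $\gamma$, and has at least $2^{s^{\delta}d\log(m/d)}$ members at pairwise distance $1$. The bound also fails for convex classes. It follows that sample compression with a sup-norm guarantee can require size superlinear in the fat-shattering dimension at any fixed scale.

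## 1 Introduction

A class of $\{0,1\}$-valued functions on $m$ points with VC-dimension $d$ has at most $(em/d)^d$ members [17, 18]. For real-valued functions, the number of members is replaced by the sup-norm covering number $\mathcal N_\infty(\epsilon,F)$, and the VC-dimension by the fat-shattering function $\mathrm{fat}_F$. Inequalities between these two quantities underlie the characterization of learnability for real-valued classes [2, 8] and margin bounds for classifiers [7]. The direct counterpart of the Sauer–Shelah Lemma would say that there are constants $C$ and $c$ such that every class $F$ of $[0,1]$-valued functions on $m$ points satisfies

$$\log \mathcal N_\infty(\epsilon,F)\le C\,d\log\frac{em}{d\epsilon},\qquad\text{where } d=\mathrm{fat}_F(c\epsilon). \tag{1}$$

(Logarithms are to base 2.)

Alon, Ben-David, Cesa-Bianchi and Haussler [2] proved such a bound with a second logarithmic factor, and asked whether that factor is needed. Rudelson and Vershynin [16, Theorem 4.4] reduced it to $\log^{\beta}(2m/d)$, for any $\beta\in(0,1)$, by measuring the dimension at the finer scale $c\beta\epsilon$. They asked whether it can be removed altogether, as in (1). Recently, Aiyer et al. [1] settled the version of the question in which the dimension is treated as a constant. After a constant loss of scale, the growth in $m$ is $O(\log m)$, with an implied constant that depends on the dimension. This does not decide (1).

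In this paper, we show that (1) is false for every choice of the constants. Let $0<\gamma\le1/2$, and suppose that $s=\min\{d,\log(m/d)\}$ is at least $2^{2^{10/\gamma}}$. We construct a class $F$ on $m$ points with $\mathrm{fat}_F(\gamma)\le d$ such that, for every $\epsilon<1/2$,

$$\log\mathcal N_\infty(\epsilon,F)\ \ge\ s^{\delta}\,d\log\frac md,\qquad \delta=2^{-8/\gamma}.$$

For $d\ge\log(m/d)$ this is $d\log^{1+\delta}(m/d)$. Thus the theorem of [16] has the right form: the exponent of the logarithm can approach 1 only as the loss of scale tends to infinity. For $d\le \log(m/d)$ it is $d^{1+\delta}\log(m/d)$, so the constant in [1] must be superlinear in the dimension. We do not determine the best exponent. For small $\gamma$, at radius $1/3$, it lies between $1+2^{-8/\gamma}$ and the $1+O(\gamma)$ given by [16].

Our starting point is the work of Long [12]. He asked at what scale the dimension has to be examined, and studied $\{0,*,1\}$-valued functions of the kind obtained by thresholding with a margin. His Proposition 1 gives five such functions on three points, any two of which conflict, with VC-dimension 1. This is one more than the Sauer–Shelah Lemma allows. We show that the same phenomenon occurs, with an unbounded factor in the exponent, when the single value $*$ is replaced by any fixed number of intermediate values and the dimension is small at every one of them.

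Lower bounds with an extra logarithm are known for covers of a single $\{0,*,1\}$-valued class [3, 4]. Those of [3] come from the clique versus independent set problem [6, 10]. In the real-valued setting, the corresponding lower bound applies when the radius is less than twice the margin at which the dimension is measured [1]. It places no restriction on (1) for small $c$.

Next, we turn to sample compression. Warmuth [19] asked whether binary classes can be compressed to size linear in their VC-dimension. Hanneke, Kontorovich and Sadigurschi [11], extending [14], gave real-valued schemes that are accurate on every example, with size depending on both the fat-shattering dimension and its dual. We show that such schemes can need size $d^{1+\delta}/6$, for all large $d$, even when the accuracy is close to $1/2$ and $d$ bounds the dimension at the much finer scale $\gamma$. This has no implication for binary classes.

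## 2 Chains of $\{0,*,1\}$-valued classes

### 2.1 Definitions

Let $Z$ be a finite set. A class of functions from $Z$ to $\{0,*,1\}$ *shatters* $z_1,\dots,z_n$ if every pattern in $\{0,1\}^n$ is the restriction of one of its members to these points. Its VC-dimension is the largest such $n$.

Let $L\ge2$ be an integer. For $f:Z\to\{0,\dots,L\}$ and $0<j<L$, let

$$(\psi_j(f))(z)=\begin{cases}1&\text{if } f(z)>j\\ *&\text{if } f(z)=j\\ 0&\text{if } f(z)<j.\end{cases}$$

For a class $F$ of such functions, let $\psi_j(F)=\{\psi_j(f):f\in F\}$ and

$$\dim(F)=\max_{0<j<L}\mathrm{VCdim}(\psi_j(F)).$$

Say that $F$ is *separated* if for all distinct $f,g\in F$ there is a $z$ with $|f(z)-g(z)|=L$. Long's example is a separated class with $L=2$.

This section is devoted to the following theorem.

**Theorem 1.** *Let $L\ge2$, $d$ and $m$ be positive integers such that $s=\min\{d,\log(m/d)\}\ge 2^{600^L}$. There is a separated class $F$ of functions from a set of $m$ points to $\{0,\dots,L\}$ with $\dim(F)\le d$ and*

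$$\log|F|\ge s^{100^{-L}}\,d\log(m/d).$$

### 2.2 Overview of the technical issues

The functions will be indexed by the words of an error-correcting code. An instance compares a codeword with a stored pattern on about a fraction $p$ of the positions. This makes $\log|F|/\log|Z|$ of order $1/p$. If the comparison had only two outcomes, the Sauer–Shelah Lemma would give a shattered set with size of order $1/p$. We need to use the intermediate values to bring this down to $o(1/p)$.

The idea is to give partial credit. Suppose that a codeword matches $n$ patterns, and that each of them is compatible with a further pattern where they overlap. Then the codeword matches about a fraction $np$ of the further pattern. If a small fraction already earns nearly full credit, the further instance cannot be given a low value, although $n$ is much smaller than $1/p$. Each lower value will correspond to a much smaller fraction, so that the argument can be repeated.

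There are two obstacles. First, small sets of matched positions need not overlap at all. We therefore give credit only for agreement on entire *cells*, which are intersections of a few sets from a fixed random family. Cells overlap in smaller cells.

Second, two codewords may agree on a constant fraction of the positions, far more than is needed for credit, and yet some instance must give them the values $L$ and $0$. Each instance therefore disregards a prescribed part of the agreement. The danger is that it disregards exactly the credit passed to it by the other instances. A tournament ensures that, for any two instances, this does not happen in both directions.

Several ingredients are standard: the tournaments of Erdős [9], the bound on influences of monotone sets (see [15]), and a second moment estimate for spread families of the kind used in [5]. Instances that inspect a few positions of a long string come from the constructions in [3, 6, 10]. To the best of our recollection, comparison through chains of coarse partitions, with exceptions attached to each comparison, also occurs in a 2026 OpenAI preprint on duality of metric entropy. No result of that preprint is used here.

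### 2.3 Two lemmas

Fix $L\ge2$. Let $R=4^L+1$, so that $R\ge17$, and let $b\ge2^R$ be a power of two (its value will be chosen in Section 2.6). Put

$$\theta_\ell=b^{-17^{\ell-1}}\quad(1\le\ell\le L),\qquad p=\theta_L,\qquad M=p^{-3},\qquad N=p^{-2R-4}.$$

Fix a tournament on a set $T$ of $4^M$ vertices in which every set of at most $M$ vertices is beaten by a single vertex. One exists because a random tournament fails to have this property with probability at most $|T|^M(1-2^{-M})^{|T|-M}<1$. Write $t'\succeq t$ if $t'=t$ or $t'$ beats $t$.

Let $\mu$ be the distribution of a random set $u\subseteq T$ that contains each vertex independently with probability $p$. For a family $D$ of subsets of $T$, and $t\in T$, let

$$\mu_t(D)=\mu\{u:u\cup\{t\}\in D\}=\mu(D\mid t\in u).$$

For a family $E$ that is *upward closed* (closed under taking supersets), let

$$\mathrm{Inf}_t(E)=\mu\{u: u\notin E,\ u\cup\{t\}\in E\}=\mu_t(E)-\mu(E).$$

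**Lemma 1.** *For every upward closed $E$ there is a $t\in T$ such that $\mathrm{Inf}_{t'}(E)<p$ for all $t'\succeq t$.*

**Proof:** The functions $e_{t'}(u)=(\mathbf 1[t'\in u]-p)/\sqrt{p(1-p)}$ are orthonormal under $\mu$, and

$$\mathbf E(\mathbf 1_E\,e_{t'})=\sqrt{\frac p{1-p}}\ \mathrm{Inf}_{t'}(E).$$

Bessel's inequality gives $p\sum_{t'}\mathrm{Inf}_{t'}(E)^2\le1$. So at most $M$ vertices have influence at least $p$. Choose $t$ that beats all of them. If $t'\succeq t$, then $t$ does not beat $t'$, so $t'$ is not one of them. □

Let $U=\{1,\dots,N\}$. Given sets $U_t\subseteq U$ for $t\in T$, define the *cell* of $J\subseteq T$ to be $U_J=\bigcap_{t\in J}U_t$, with $U_\emptyset=U$. For $W\subseteq U$, define the upward closed family

$$E_W=\{u\subseteq T:\ U_J\subseteq W\text{ for some }J\subseteq u\text{ with }|J|\le R\}.$$

**Lemma 2.** *The sets $U_t$ can be chosen so that (a) $|U_t|\le2pN$ for all $t$, and (b) $\mu(E_W)\le1/2$ whenever $|W|\le2^{-R-4}N$.*

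**Proof:** Put each element of $U$ into each $U_t$ independently with probability $p$. If $|J|\le2R$, then $|U_J|$ is binomial with mean $p^{|J|}N\ge p^{-4}$. By the Chernoff bounds,

$$\tfrac12p^{|J|}N\le|U_J|\le2p^{|J|}N \tag{2}$$

fails with probability at most $2\exp(-p^{-4}/8)$. There are at most $(|T|+1)^{2R}\le\exp(4Rp^{-3})$ such sets $J$, and $1/p\ge2^R\ge40R$. So some choice satisfies (2) for all of them. Fix it. Part (a) is a special case of (2).

For (b), suppose that $\mu(E_W)>1/2$. Draw $u$ from $\mu$ conditioned on $E_W$, and choose $J\subseteq u$ with $|J|\le R$ and $U_J\subseteq W$. For every $S\subseteq T$,

$$\mathbf{Pr}(S\subseteq J)\le p^{|S|}/\mu(E_W)<2p^{|S|}.$$

Define $h$ on $U$ by $h(v)=\mathbf E\big(p^{-|J|}\mathbf 1[v\in U_J]\big)$. This function vanishes outside $W$, and (2) implies $\sum_vh(v)\ge N/2$. If $J'$ is an independent copy of $J$, then, using (2) again,

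$$\begin{aligned}
\sum_vh(v)^2&=\mathbf E\big(p^{-|J|-|J'|}\,|U_{J\cup J'}|\big)\le2N\,\mathbf E\big(p^{-|J\cap J'|}\big)\\
&\le2N\,\mathbf E_J\sum_{S\subseteq J}p^{-|S|}\,\mathbf{Pr}(S\subseteq J')<2^{R+2}N.
\end{aligned}$$

The Cauchy–Schwarz inequality now gives $|W|>(N/2)^2/(2^{R+2}N)=2^{-R-4}N$. □

### 2.4 The construction

Fix sets $U_t$ as in Lemma 2. Choose an integer $a\ge1/p$, and let $\mathbb F$ be the field with $2^a$ elements. Since $1/p\ge2^R$, we have $1/p\ge(2R+4)\log(1/p)$, and so $|\mathbb F|\ge N$.

Let $K=2^{-R-4}N$, which is an integer. Let $\mathcal C\subseteq\mathbb F^U$ be the Reed–Solomon code obtained by evaluating all polynomials of degree less than $K$ at $N$ distinct points. Then $\log|\mathcal C|=aK$, and distinct codewords agree in fewer than $K$ positions.

For each $W\subseteq U$, let $t_W$ be a vertex given by Lemma 1 for $E_W$. An *instance* is a pair $z=(W,y)$, where $W\subseteq U$ and $y$ is a function from $U_{t_W}$ to $\mathbb F$. We call $t_W$ the *type* of $z$. Let $Z$ be the set of instances. By Lemma 2(a), and because $ap\ge1$,

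$$|Z|\le2^N\,2^{2apN}\le2^{3apN}. \tag{3}$$

For an instance $z=(W,y)$ of type $t$, a codeword $x$, and $1\le\ell\le L$, define

$$\begin{aligned}
I_z^\ell(x)&=\{u\subseteq T:\ x=y\text{ on }U_{J\cup\{t\}}\text{ for some }J\subseteq u\text{ with }|J|\le4^\ell\},\\
D_z^\ell(x)&=I_z^\ell(x)\setminus E_W.
\end{aligned}$$

Say that $x$ *passes test $\ell$ at $z$* if $\mu(D_z^\ell(x))\ge\theta_\ell$. As $\ell$ increases, $D_z^\ell(x)$ grows and $\theta_\ell$ shrinks. So a codeword that passes one test at $z$ passes all later ones.

Let $f_x(z)$ be the number of tests that $x$ passes at $z$, and let $F_0=\{f_x:x\in\mathcal C\}$. For $1\le\ell<L$,

$$\begin{aligned}
f_x(z)>L-\ell&\iff x\text{ passes test }\ell\text{ at }z,\\
f_x(z)<L-\ell&\iff x\text{ fails test }\ell+1\text{ at }z.
\end{aligned} \tag{4}$$

**Lemma 3.** *For distinct $x,x'\in\mathcal C$ there is a $z\in Z$ with $f_x(z)=L$ and $f_{x'}(z)=0$. In particular, $F_0$ is separated and $\log|F_0|=aK$.*

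**Proof:** Let $W$ be the set of positions where $x$ and $x'$ agree. Let $t=t_W$, let $y$ be the restriction of $x$ to $U_t$, and let $z=(W,y)$.

Taking $J=\emptyset$ shows that every $u$ lies in $I_z^1(x)$. Since $|W|<K$, Lemma 2(b) gives $\mu(D_z^1(x))\ge1/2\ge\theta_1$. So $x$ passes every test.

Now suppose that $u\in I_z^L(x')$. Then $U_{J\cup\{t\}}\subseteq W$ for some $J\subseteq u$ with $|J\cup\{t\}|\le R$, and hence $u\cup\{t\}\in E_W$. Thus

$$\mu(D_z^L(x'))\le\mathrm{Inf}_t(E_W)<p=\theta_L,$$

and $x'$ fails every test. □

### 2.5 The dimension

For this subsection, fix $1\le\ell<L$ and write $\theta=\theta_\ell$. Note that $\theta\le1/b\le2^{-17}$ and $p\le\theta_{\ell+1}=\theta^{17}$.

The next lemma makes precise the passing of credit between instances.

**Lemma 4.** *Suppose that $\psi_{L-\ell}(F_0)$ shatters instances $z_1,\dots,z_n$ of types $t_1,\dots,t_n$, where $n\ge\theta^{-7}$. Then there are an index $i$ and a codeword $x$ such that $D=D_{z_i}^{\ell+1}(x)$ satisfies*

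$$\mu(D)<\theta^{17}\qquad\text{and}\qquad\sum_{k=1}^n\mu_{t_k}(D)\ge\theta^4n.$$

**Proof:** Write $z_k=(W_k,y_k)$, and write $k\succeq i$ for $t_k\succeq t_i$. By (4), for each $\sigma\in\{-1,1\}^n$ there is a codeword $x^\sigma$ that passes test $\ell$ at $z_k$ when $\sigma_k=1$, and fails test $\ell+1$ at $z_k$ when $\sigma_k=-1$. Let $\sigma$ and $\tau$ be independent and uniform on $\{-1,1\}^n$.

Fix $u\subseteq T$ for the moment, and let $\chi_k(\sigma)=\mathbf 1[u\in D_{z_k}^\ell(x^\sigma)]$. We will bound from below

$$Q(u)=\mathbf E_{\sigma,\tau}\sum_{(k,i):\,k\succeq i}\chi_k(\sigma)\,\chi_k(\tau)\,\chi_i(\tau)\,\frac{1-\sigma_i}2 .$$

Let $\alpha_k=\mathbf E_\sigma\chi_k(\sigma)$, and let $\alpha=\alpha(u)$ be the average of $\alpha_1,\dots,\alpha_n$. Then $Q(u)=(Q_1-Q_2)/2$, where

$$\begin{aligned}
Q_1&=\mathbf E_\tau\sum_{(k,i):\,k\succeq i}\alpha_k\,\chi_k(\tau)\,\chi_i(\tau),\\
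Q_2&=\mathbf E_\tau\sum_k\chi_k(\tau)\ \mathbf E_\sigma\Big(\chi_k(\sigma)\sum_{i:\,k\succeq i}\chi_i(\tau)\,\sigma_i\Big).
\end{aligned}$$

For fixed $\tau$ and $k$, the innermost sum in $Q_2$ has second moment at most $n$. Hence $Q_2\le n^{3/2}$.

To bound $Q_1$, let $B_\tau=\{k:\alpha_k\ge\alpha/2,\ \chi_k(\tau)=1\}$. Then

$$\mathbf E_\tau|B_\tau|=\sum_{k:\,\alpha_k\ge\alpha/2}\alpha_k\ge\frac{\alpha n}2.$$

Any two indices are comparable under $\succeq$, so at least half of the ordered pairs $(k,i)\in B_\tau^2$ have $k\succeq i$. Therefore

$$Q_1\ge\frac\alpha4\,\mathbf E_\tau|B_\tau|^2\ge\frac{\alpha^3n^2}{16}.$$

Now draw $u$ from $\mu$. For each $k$, the codeword $x^\sigma$ passes test $\ell$ at $z_k$ with probability at least $1/2$, so $\mathbf E_u\alpha(u)\ge\theta/2$. Jensen's inequality and $n\ge\theta^{-7}\ge2^{16}\theta^{-6}$ give

$$\mathbf E_uQ(u)\ge\frac{\theta^3n^2}{256}-\frac{n^{3/2}}2\ge\frac{\theta^3n^2}{512}\ge2\theta^4n^2.$$

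Thus there are $\sigma$, $\tau$ and $i$, with $\sigma_i=-1$, such that the families

$$G_k=D_{z_k}^\ell(x^\sigma)\cap D_{z_k}^\ell(x^\tau)\cap D_{z_i}^\ell(x^\tau)$$

satisfy

$$\sum_{k:\,k\succeq i}\mu(G_k)\ge2\theta^4n. \tag{5}$$

Let $D=D_{z_i}^{\ell+1}(x^\sigma)$. Since $\sigma_i=-1$, we have $\mu(D)<\theta^{17}$.

Suppose that $k\succeq i$ and $u\in G_k$. There are sets $J_1,J_2,J_3\subseteq u$, each of size at most $4^\ell$, such that

$$x^\sigma=y_k\text{ on }U_{J_1\cup\{t_k\}},\qquad y_k=x^\tau\text{ on }U_{J_2\cup\{t_k\}},\qquad x^\tau=y_i\text{ on }U_{J_3\cup\{t_i\}}.$$

Let $J=J_1\cup J_2\cup J_3\cup\{t_k\}$. Then $|J|\le4^{\ell+1}$, and $x^\sigma=y_i$ on $U_{J\cup\{t_i\}}$. Hence

$$u\cup\{t_k\}\in I_{z_i}^{\ell+1}(x^\sigma).$$

Also $u\notin E_{W_i}$, because $u\in D_{z_i}^\ell(x^\tau)$. So $u\cup\{t_k\}\in D$, unless $u$ is one of the sets counted by $\mathrm{Inf}_{t_k}(E_{W_i})$. Since $t_k\succeq t_i=t_{W_i}$, that influence is less than $p$. Therefore

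$$\mu_{t_k}(D)\ge\mu(G_k)-p\ge\mu(G_k)-\theta^4.$$

Summing over the $k$ with $k\succeq i$ and using (5) completes the proof. □

**Lemma 5.** $\mathrm{VCdim}(\psi_{L-\ell}(F_0))\le 1/(bp)$.

**Proof:** First, we claim that no $\theta^{-7}$ instances of a single type $t$ are shattered. Otherwise, Lemma 4 gives a family $D=I_z^{\ell+1}(x)\setminus E_W$, where $z=(W,y)$ has type $t$, with $\mu(D)<\theta^{17}$ and $\mu_t(D)\ge\theta^4$. Suppose that $u\cup\{t\}\in D$. Then $u\in I_z^{\ell+1}(x)$, because removing $t$ from $J$ does not change $J\cup\{t\}$. Also $u\notin E_W$, because $E_W$ is upward closed. So $u\in D$. This shows that $\mu_t(D)\le\mu(D)$, a contradiction.

Second, let $n=\theta^8/p$, which is an integer and is at least $\theta^{-9}$. We claim that no $n$ instances of distinct types $t_1,\dots,t_n$ are shattered. Otherwise, take $D$ from Lemma 4, and let $Y(u)=|u\cap\{t_1,\dots,t_n\}|$. Under $\mu$, the variable $Y$ is binomial with mean $\theta^8$, so $\mathbf E(Y^2)\le2\theta^8$. By the Cauchy–Schwarz inequality,

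$$\theta^{12}=p\,\theta^4n\le\sum_{k=1}^np\,\mu_{t_k}(D)=\mathbf E(\mathbf 1_DY)\le\sqrt{2\theta^8\mu(D)}.$$

Thus $\mu(D)\ge\theta^{16}/2\ge\theta^{17}$, again a contradiction.

Subsets of shattered sets are shattered. So a shattered set has fewer than $\theta^8/p$ types, and fewer than $\theta^{-7}$ instances of each type. Its size is at most $\theta/p\le1/(bp)$. □

### 2.6 Packing

It remains to choose $b$ and $a$, and to take a product of copies of $F_0$.

**Proof (of Theorem 1):** Let $\delta=100^{-L}$. The assumption on $s$ gives $s^\delta\ge2^{6^L}\ge2^{R+9}$. Let $b$ be the largest power of two that is at most $s^{2\delta}$. Then

$$b\ge s^{2\delta}/2\ge2^{R+8}s^\delta, \tag{6}$$

so in particular $b\ge2^R$. Since $2R+5\le17\cdot4^L$ and $2\cdot68^L\le100^L$,

$$3N\le p^{-2R-5}=b^{17^{L-1}(2R+5)}\le b^{68^L}\le s. \tag{7}$$

Let

$$a=\left\lfloor\frac{\log(m/d)}{3pN}\right\rfloor.$$

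By (7), $a\ge1/p$, as required in Section 2.4. By (3), $|Z|\le m/d$. Let $d_0=1/(bp)$, so that $1\le d_0\le N\le d$. Lemma 5 holds for each $1\le\ell<L$, so $\dim(F_0)\le d_0$. By Lemma 3, $F_0$ is separated, and

$$\log|F_0|=aK\ge\frac{\log(m/d)}{6pN}\cdot2^{-R-4}N\ge2^{-R-7}\,b\,d_0\log(m/d).$$

Take $k=\lfloor d/d_0\rfloor$ disjoint copies of $Z$, and add further points to bring the total to $m$. Let $F$ consist of all functions that agree on each copy with some member of $F_0$, and are $0$ on the added points.

Distinct members of $F$ differ on some copy, so $F$ is separated. A set shattered by $\psi_j(F)$ has at most $d_0$ points in each copy and contains no added point, so $\dim(F)\le kd_0\le d$. Finally, $kd_0\ge d/2$, so (6) gives

$$\log|F|=k\log|F_0|\ge2^{-R-8}\,b\,d\log(m/d)\ge s^\delta d\log(m/d).\qquad\square$$

## 3 Real-valued hypotheses

Let $F$ be a class of functions from $Z$ to $[0,1]$. Say that $F$ *$\gamma$-shatters* $z_1,\dots,z_n$ if there are thresholds $r_1,\dots,r_n$ such that, for each $\sigma\in\{-1,1\}^n$, some $f\in F$ has $\sigma_i(f(z_i)-r_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_F(\gamma)$ be the largest such $n$.

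Let $\mathcal N_\infty(\epsilon,F)$ be the least size of a set $G$ of real-valued functions such that each $f\in F$ has some $g\in G$ with $\|f-g\|_\infty\le\epsilon$. The members of $G$ need not belong to $F$.

The following is the main result of the paper.

**Theorem 2.** *Let $0<\gamma\le1/2$ and $\delta=2^{-8/\gamma}$. Let $d$ and $m$ be positive integers with $s=\min\{d,\log(m/d)\}\ge2^{2^{10/\gamma}}$. There is a class $F$ of functions from a set of $m$ points to $[0,1]$, using at most $1+1/\gamma$ values in all, such that*

- $\mathrm{fat}_F(\gamma)\le d$,
- *$\|f-g\|_\infty=1$ for all distinct $f,g\in F$, and*
- $\log|F|\ge s^\delta d\log(m/d)$.

*In particular, $\log\mathcal N_\infty(\epsilon,F)\ge s^\delta d\log(m/d)$ for every $\epsilon<1/2$.*

**Proof:** Let $L=\lfloor1/\gamma\rfloor$, so that $L\ge2$, $2\gamma L>1$ and $s\ge2^{1024^L}$. Let $d'=\lfloor d/L\rfloor\ge d/(2L)$. Then

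$$\min\{d',\log(m/d')\}\ge s/(2L)\ge2^{600^L}.$$

Let $F'$ be given by Theorem 1 for $L$, $d'$ and $m$, and let $F=\{f/L:f\in F'\}$. Since $F'$ is separated, distinct members of $F$ are at distance 1.

Suppose that $F$ $\gamma$-shatters $z_1,\dots,z_n$ with thresholds $r_i$, and let $j_i=\lfloor L(r_i-\gamma)\rfloor+1$. An integer that is at most $L(r_i-\gamma)$ is less than $j_i$. An integer that is at least $L(r_i+\gamma)$ is greater than $j_i$, because $2\gamma L>1$. Members of $F'$ take values of both kinds at $z_i$, so $0<j_i<L$. For each $j$, the points with $j_i=j$ are shattered by $\psi_j(F')$. Hence $n\le(L-1)d'\le d$.

Write $\delta'=100^{-L}$. Theorem 1 gives

$$\log|F|\ge\Big(\frac s{2L}\Big)^{\delta'}\frac d{2L}\log\frac md\ge\frac{s^{\delta'}}{4L^2}\,d\log\frac md.$$

To finish, note that $s^{\delta'/2}\ge2^{10^L/2}\ge4L^2$ and $\delta'/2\ge256^{-L}\ge\delta$. □

### 3.1 Large covers

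**Corollary 1.** *For every $0<c\le1$ there is a $\beta>0$ such that, for every $C$, inequality (1) fails for some finite class at $\epsilon=1/3$. This remains true if its right side is multiplied by $(\log m)^\beta$ or by $d^\beta$.*

**Proof:** Apply Theorem 2 with $\gamma=c/3$, a large dimension bound $n$, and $m=n2^n$. Then $s=n$, and the left side of (1) is at least $n^{2+\delta}$. The right side is increasing in $d$ for $d\le m$, and $d\le n$, so it is at most $Cn\log(3e2^n)\le2Cn^2$. Since $\log m\le2n$, we may take $\beta=\delta/2$ and let $n$ grow. □

The loss of scale may even grow slowly. In the same example, take $\gamma=10/\log\log n$. Theorem 2 still applies for large $n$, and $s^\delta=2^{(\log n)^{1/5}}$ tends to infinity. So (1) fails for every $C$ when $c=60/\log\log\log m$. By [16], it holds when $c$ is a small constant multiple of $1/\log\log m$.

Nor does it help to let the constants depend on the class.

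**Corollary 2.** *There is a class $F$ of $[0,1]$-valued functions on a countable set, with $\mathrm{fat}_F(\gamma)$ finite for all $\gamma>0$, that has the following property. For all $C,c>0$ there are an $\epsilon\in(0,1)$ and a finite set $Z$ such that the restriction $F|_Z$ satisfies*

$$\log\mathcal N_\infty(\epsilon,F|_Z)>C\,\mathrm{fat}_F(c\epsilon)\log(e|Z|/\epsilon).$$

**Proof:** Let $\gamma_k=2^{-k}$, $h_1=1$ and $h_{k+1}=\gamma_kh_k$. Choose integers $d_k$ recursively, with $m_k=d_k2^{d_k}$, so that

$$d_k\ge\max\{1/h_k,\ m_1+\dots+m_{k-1}\}.$$

Take $d_k$ large enough that Theorem 2 gives a class $F_k$ on a set $Z_k$ of $m_k$ points with $\mathrm{fat}_{F_k}(\gamma_k)\le d_k$ and $\log|F_k|\ge kd_k^2$. Let $F$ consist of the functions on the disjoint union of the $Z_k$ whose restriction to each $Z_k$ lies in $h_kF_k$.

An $h_{k+1}$-shattered set contains no point of $Z_j$ for $j>k$, and at most $d_k$ points of $Z_k$. So $\mathrm{fat}_F(h_{k+1})\le2d_k$. Since $h_k\to0$, the dimension is finite at every scale.

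Choose $k>4C$ with $\gamma_k\le c/3$, and let $\epsilon=h_k/3$ and $Z=Z_k$. The left side of the required inequality is at least $kd_k^2$. Since $c\epsilon\ge h_{k+1}$, the right side is at most $2Cd_k\log(3e\,d_k^2\,2^{d_k})\le4Cd_k^2$. □

### 3.2 Convex classes

The bounds of [16] were motivated in part by convex geometry, so it is natural to ask whether convexity restores (1). It does not. We use the following known result.

**Lemma 6 ([13]).** *There are constants $c_1\ge1$ and $0<c_2\le1$ such that the following holds. For every class $F$ of $[0,1]$-valued functions on a finite set, every distribution $\nu$ on that set, and every $0<\epsilon<1$, any subset of $F$ with pairwise $L_2(\nu)$ distances greater than $\epsilon$ has at most $(2/\epsilon)^{c_1\mathrm{fat}_F(c_2\epsilon)}$ members.*

**Theorem 3.** *For every $0<\gamma\le1/2$ there are $\beta>0$ and $s_0$ such that the following holds. If $s=\min\{d,\log(m/d)\}\ge s_0$, then some convex class $H$ of $[0,1]$-valued functions on $m$ points has $\mathrm{fat}_H(\gamma)\le d$ and*

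$$\log\mathcal N_\infty(\epsilon,H)\ge s^\beta d\log(m/d)\qquad\text{for all }\epsilon<1/2.$$

**Proof:** Let $H$ be the convex hull of a finite class $F$ of $[0,1]$-valued functions, and suppose that $H$ $\gamma$-shatters $z_1,\dots,z_n$. A linear function on $H$ is maximized at a member of $F$. So, for uniformly random signs,

$$\mathbf E_\sigma\max_{f\in F}\frac1n\sum_{i=1}^n\sigma_if(z_i)\ge\gamma.$$

Let $\nu$ be uniform on these points, and let $G$ be a maximal subset of $F$ with pairwise $L_2(\nu)$ distances greater than $\gamma/2$. Replacing $F$ by $G$ lowers the left side by at most $\gamma/2$. The usual bound on the maximum of finitely many sub-Gaussian variables then gives $\gamma/2\le\sqrt{2\ln|G|/n}$. By Lemma 6,

$$\mathrm{fat}_H(\gamma)\le A\,\mathrm{fat}_F(c_2\gamma/2),\qquad\text{where }A=8c_1\gamma^{-2}\ln(4/\gamma).$$

Take $F$ from Theorem 2, with scale $c_2\gamma/2$ and dimension bound $\lfloor d/A\rfloor$, and let $\delta$ be the corresponding exponent. This is possible if $s_0$ is large enough. Then $\mathrm{fat}_H(\gamma)\le d$, and

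$$\log\mathcal N_\infty(\epsilon,H)\ge\log|F|\ge\frac{s^\delta}{4A^2}\,d\log(m/d).$$

Let $\beta=\delta/2$, and increase $s_0$ so that $s_0^\beta\ge4A^2$. □

### 3.3 Compression

A *compression scheme* for $F$ of *size* $k$ and *accuracy* $\epsilon$ consists of two maps. The first takes a finite sample labelled by a member of $F$, and returns a sequence of at most $k$ of its examples, together with at most $k$ bits. The second takes this message and returns a function that is within $\epsilon$ of the label on every example of the original sample. The returned function need not belong to $F$. This is the uniformly approximate compression studied in [11].

**Theorem 4.** *Let $0<\gamma\le1/2$ and $\delta=2^{-8/\gamma}$, and let $d\ge2^{2^{10/\gamma}}$ be an integer. There is a finite class $F$ of $[0,1]$-valued functions with $\mathrm{fat}_F(\gamma)\le d$ for which every compression scheme of accuracy less than $1/2$ has size at least $d^{1+\delta}/6$.*

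**Proof:** Take $F$ from Theorem 2 with $m=d2^d$, so that $\log|F|\ge d^{2+\delta}$. Given a scheme of size $k$, apply it, for each $f\in F$, to the sample that lists all $m$ values of $f$. Distinct members of $F$ are at distance 1, so they must yield distinct messages.

There are at most $m(1+1/\gamma)\le m^2-1$ possible examples, and hence at most $m^{2k}$ sequences of at most $k$ examples. There are at most $3^k\le m^k$ strings of at most $k$ bits. Thus

$$d^{2+\delta}\le\log|F|\le3k\log m\le6kd.\qquad\square$$
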